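# Asymptotically Optimal Stealthy Attacks on Remote State Estimation of Lightly Damped Systems with Non-Gaussian Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** With Gaussian noise, the worst undetectable attack on a remote Kalman filter reverses the sign of the innovation. Asymmetric noise exposes this attack. We ask how much protection this gives against arbitrary causal attackers who know the model and the noise laws. We consider plants $A=Ue^{\delta F}$, with $U$ orthogonal, $F$ Hurwitz, $UF=FU$ and $\delta\to0$. The output matrix has full column rank, the process noise is nondegenerate, and all noise moments are finite. Sign reversal then causes a mean square error of order $\delta^{-1}$.

We prove that the best strictly stealthy attack falls short of this value by an amount of exact order $\kappa^{4/3}\delta^{-1/3}$ when an averaged third moment $\kappa$ of the process noise is positive. When $\kappa=0$, the shortfall grows more slowly than every power of $1/\delta$. For scalar plants $A=e^{-\delta}$ with sub-Gaussian noise and initial state, we also find the exact limiting tradeoff under a Kullback–Leibler rate $\epsilon=\beta\delta$. It follows the Gaussian curve up to an explicit, possibly infinite, threshold and lies strictly above it afterwards.

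## 1. Introduction

Many cyber-physical systems rely on state estimates computed from data sent over an exposed network. An intruder who preserves the statistics of these data defeats every detector. The largest error that such an intruder can cause is therefore a basic limit on what monitoring can achieve.

This limit has mostly been studied with Gaussian noise. Guo et al. (2017) showed that sign reversal is the worst linear attack that preserves the innovation distribution. Bai et al. (2017) measured stealthiness by the Kullback–Leibler (KL) divergence rate and derived performance bounds. Guo et al. (2018) and Shang et al. (2022) optimized linear attacks under KL constraints, and Zhou et al. (2023) removed the linearity restriction. Liu et al. (2020), our starting point, combined past forged signals with the latest innovation. For scalar systems, they found that this memory helps an $\epsilon$-stealthy attacker but not a strictly stealthy one.

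Real disturbances, such as load steps, arrivals and impacts, are often asymmetric. Mairaj ud din et al. (2026a,b) studied model-free scheduling of sign reversals under non-Gaussian noise. They certified stealth against detectors that read magnitudes and showed that other detectors can expose the attack. This raises the question of whether non-Gaussian noise protects the estimator or only defeats the known attacks.

We answer this question for lightly damped plants, where the possible damage is large. There are three contributions.

1. For vector systems satisfying Assumption 1, the best strictly stealthy attack asymptotically achieves the full Gaussian damage. A third-moment criterion decides whether the shortfall has order $\delta^{-1/3}$ or is subpolynomial (Theorem 1).
2. With noise-free state measurements and asymmetric noise, every strictly stealthy attack based only on past forged signals and the latest innovation loses a fixed fraction of that damage (Proposition 1). The attacker needs memory that is hidden from the detector.
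3. For scalar sub-Gaussian systems with $A\to1$, we determine the limiting damage of $\epsilon$-stealthy attacks, with $\epsilon$ proportional to $1-A$, over all causal policies (Theorem 2).

*Notations:* $x_i^k=(x_i,\dots,x_k)$ and $\|X\|_p=(E|X|^p)^{1/p}$. For a law or density $\mu$, $\hat\mu(\theta)=\int e^{i\theta^Tx}\mu(dx)$, and $M_j(\mu)$ is its $j$th moment tensor. Symmetric 3-tensors carry the norm $|\Gamma|=\max_{|b|=1}\Gamma(b,b,b)$. The symbol $\partial^j$ denotes any partial derivative of order $j$, and $\lesssim$ denotes inequality up to a constant. $W_2$ is the quadratic Wasserstein distance. Auxiliary symbols are local to each proof.

## 2. PROBLEM FORMULATION

### 2.1 System Model

Consider
$$x_{k+1}=Ax_k+w_k,\qquad y_k=Cx_k+v_k,\qquad x_k\in\mathbb R^n. \tag{1}$$
The sequences $w$ and $v$ are independent, each i.i.d. and centered, with covariances $Q$ and $R\ge0$. They need not be Gaussian or have densities.

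**Assumption 1.** $A=Ue^{\delta F}$, where $U$ is orthogonal, $F$ is Hurwitz and $UF=FU$. The matrix $C$ has full column rank, $Q>0$, and $CQC^T+R>0$. All moments of $w_0$ and $v_0$ are finite.

We let $\delta\downarrow0$ with $U,F,C$ and the noise laws fixed. The choice $U=I$ describes slow plants, and $F=-I$ describes lightly damped oscillators.

The sensor runs the steady-state Kalman filter and transmits its innovation:
$$z_k=y_k-C\hat x_k,\qquad \hat x_{k+1}=A(\hat x_k+Kz_k),\qquad \hat x_0=0.$$
Let $P$ be the steady-state prediction error covariance. We take $x_0$ centered, independent of the noise, and of covariance $P$. Then $x_k-\hat x_k$ has covariance $P$ and is uncorrelated with $\hat x_k$. The sequences $y_0^k$ and $z_0^k$ determine each other.

Let $C^+$ be a left inverse of $C$. Comparison with the predictor $AC^+y_{k-1}$ gives $Q\le P=O(1)$. In contrast, the solution of $\Sigma=A\Sigma A^T+Q$ has trace of order $1/\delta$.

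Define the *resonant skewness* by
$$\kappa=|\Gamma|,\qquad \Gamma=\lim_{T\to\infty}\frac1T\sum_{j=1}^{T}E(U^jw_0)^{\otimes3}.$$
Since $U^{\otimes3}$ is orthogonal on a finite-dimensional space, $\Gamma$ is the projection of $Ew_0^{\otimes3}$ onto its fixed space, and
$$\sum_{j=1}^tE(U^{\pm j}w_0)^{\otimes3}=t\Gamma+O(1). \tag{2}$$
Only triples of eigenvalues of $U$ with product one contribute to $\kappa$.

### 2.2 Attack Model

The attacker knows the model and the noise laws. It transmits
$$\tilde z_k=f_k(z_0^k,\omega),$$
where $f_k$ is measurable and $\omega$ is private randomness independent of the plant. The remote predictor is
$$\check x_{k+1}=A(\check x_k+K\tilde z_k),\qquad \check x_0=0.$$
Forging $\tilde z$ is equivalent to forging the measurements $\tilde y_k=C\check x_k+\tilde z_k$.

### 2.3 Stealthiness Metric

**Definition 1 (Bai et al., 2017).** An attack is *strictly stealthy* if no detector, at any time, has a detection probability above its false alarm probability.

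Applying this to a test and its complement shows that it means equality in law of the processes $\tilde z$ and $z$.

**Definition 2.** An attack is *$\epsilon$-stealthy* if $\limsup_k k^{-1}D(\tilde z_0^k\|z_0^k)\le\epsilon$.

Liu et al. (2020) optimize under this divergence constraint, which we adopt as the definition. Bai et al. (2017) discuss its relation to false alarm exponents.

### 2.4 Performance Degradation Metric

The damage is
$$J=\limsup_{T\to\infty}\frac1T\sum_{k<T}E|x_k-\check x_k|^2,$$
and the degradation ratio is $J/\operatorname{tr}P$. Sign reversal, whether or not it is stealthy, gives
$$J_{\rm flip}=4\operatorname{tr}\Sigma-3\operatorname{tr}P.$$
Under strict stealth, $\check x_k$ has the law of $\hat x_k$. The parallelogram identity then yields
$$J_{\rm flip}-J=G-\operatorname{tr}P,\qquad G=\liminf_{T\to\infty}\frac1T\sum_{k<T}E|x_k+\check x_k|^2. \tag{3}$$

### 2.5 Problems of Interest

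We seek the suprema $J_{\rm s}$ and $J_\epsilon$ of $J$ over all strictly stealthy and all $\epsilon$-stealthy attacks, respectively.

## 3. PRELIMINARY RESULTS

By (3), a strictly stealthy attacker must track $-x$ in real time with a process that has exactly the nominal law. This is a causal transport problem in the sense of Backhoff et al. (2017). The classical couplings of Komlós et al. (1975) do not apply, because they use future increments.

Let $\mu=(\mu_t)$ and $\nu=(\nu_t)$ be sequences of centered laws on $\mathbb R^n$. Call the pair *regular* if $\mu_t$ and $\nu_t$ share a covariance $Q_t\ge\underline qI$, with $\underline q>0$, and their moments of each order are bounded uniformly in $t$.

Let $\xi_t\sim\mu_t$ be independent. A *causal coupling* produces independent $\eta_t\sim\nu_t$, each a function of $\xi_1^t$ and private randomness. Put
$$X_t=\sum_{j\le t}\xi_j,\qquad Y_t=\sum_{j\le t}\eta_j,\qquad d_N(\mu,\nu)=\inf\max_{t\le N}\|X_t-Y_t\|_2,$$
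where the infimum is over causal couplings. Composing couplings gives the triangle inequality for $d_N$.

The following lemmas are proved in the appendix.

**Lemma 1.** *Let $(\mu,\nu)$ be regular and $r\in\{4,5\}$. Suppose that $\sum_{i\le t}(M_j(\mu_i)-M_j(\nu_i))$ is bounded in $t$ for $3\le j<r$. Then some causal coupling satisfies*
$$\sup_t\Pr(|X_t-Y_t|>\ell)\lesssim\ell^{-(r-2)}.$$
*Moreover, $d_N^2=O(\log N)$ if $r=4$, and $d_N^2=O(1)$ if $r=5$.*

**Lemma 2.** *Let $(\mu,\nu)$ be regular, with $\sum_{i\le t}(M_3(\nu_i)-M_3(\mu_i))=t\Gamma_0+O(1)$. Then*
$$\limsup_N N^{-1/3}d_N(\mu,\nu)^2\le c\,|\Gamma_0|^{4/3},$$
*where $c$ depends only on $n$ and $\underline q$.*

The third lemma extracts an exact copy of a random walk from noisy observations of it.

**Lemma 3.** *Let $o_0,(\xi_1,o_1),(\xi_2,o_2),\dots$ be independent, with $E\xi_t=0$ and uniformly bounded moments of each order. Fix $\gamma>0$. For every $N$ there are independent $\eta_1,\dots,\eta_N$ such that:*

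- *$\eta_t$ has the law of $\xi_t$;*
- *$\eta_t$ is a function of $(X_i+o_i-o_0)_{i\le t}$ and private randomness;*
- *$\max_{t\le N}E|X_t-Y_t|^2\lesssim N^\gamma$, with a constant depending only on $n$, $\gamma$ and the moment bounds.*

## 4. MAIN RESULTS

### 4.1 Strictly Stealthy Attack

**Theorem 1.** *Under Assumption 1, let $\Delta=J_{\rm flip}-J_{\rm s}$.*

*(a) If $\kappa>0$, there are $c_1,c_2>0$, depending only on $n,F,Q$, such that*
$$c_1\kappa^{4/3}\le\liminf_{\delta\to0}\delta^{1/3}\Delta\le\limsup_{\delta\to0}\delta^{1/3}\Delta\le c_2\kappa^{4/3}.$$

*(b) If $\kappa=0$, then $|\Delta|=O(\delta^{-\gamma})$ for every $\gamma>0$. If also $R=0$, then $|\Delta|=O(1)$.*

*In particular, $J_{\rm s}/J_{\rm flip}=1+O(\delta^{2/3})$.*

**Proof.** *Step 1: the lower bound.* Equation (3) gives $\Delta\ge-\operatorname{tr}P$, which suffices for (b). Suppose $\kappa>0$, and fix a strictly stealthy attack.

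Enlarge the probability space to carry $\tilde x$ such that $(\tilde x,\tilde y)$ has the law of $(x,y)$. With $\mathcal G_k=\sigma(\tilde y_0^k)$, define
$$m_k=E[x_k|\mathcal G_k],\qquad \tilde m_k=E[\tilde x_k|\mathcal G_k],$$
$$r_k=x_k-m_k,\qquad \tilde r_k=\tilde x_k-\tilde m_k,\qquad e_k=m_k+\tilde m_k.$$
Since $\check x_k$ is $\mathcal G_k$-measurable and $E|\tilde x_k-\check x_k|^2=\operatorname{tr}P$, orthogonal projection gives
$$E|r_k|^2+E|\tilde r_k|^2+E|e_k|^2\le h_k:=2E|x_k+\check x_k|^2+2\operatorname{tr}P.$$
The sequence $h_k$ is bounded.

Take $L=\lceil(\kappa/\delta)^{2/3}\rceil$, so that $\delta L\to0$, and let $S=x_{k+L}-A^Lx_k$. Then
$$S+A^Lr_k=(m_{k+L}-A^Lm_k)+r_{k+L}.$$
By causality, $S$ is independent of $(x_k,\mathcal G_k)$. Also $Er_k=0$ and $E[r_{k+L}|\mathcal G_{k+L}]=0$. Apply $\sin(\theta^T\cdot)$ to both sides and expand in the $r$ terms. The linear terms have mean zero, so for small $\delta$,
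$$\left|E\sin\theta^TS-E\sin\theta^T(m_{k+L}-A^Lm_k)\right|\le|\theta|^2\left(E|r_k|^2+E|r_{k+L}|^2\right).$$
The same inequality holds with tildes, and $\tilde S$ has the law of $S$. Since $|\sin a+\sin b|\le|a+b|$,
$$2|E\sin\theta^TS|\le|\theta|^2(h_k+h_{k+L})+|\theta|\,\|e_{k+L}-A^Le_k\|_2. \tag{4}$$

We have $E[e_{k+L}|\mathcal G_k]=A^Le_k$ and $|A^Le_k|\ge \exp(-\|F\|\delta L)|e_k|$. Hence
$$E|e_{k+L}-A^Le_k|^2\le E|e_{k+L}|^2-E|e_k|^2+2\|F\|\delta Lh_k.$$
Average (4) over $k<T$, along a sequence of horizons that attains $G$. With $H=2G+2\operatorname{tr}P$, this gives
$$2|E\sin\theta^TS|\le2|\theta|^2H+|\theta|\sqrt{2\|F\|\delta LH}. \tag{5}$$

Choose $\theta=b/\sqrt L$, where $|b|=1$ and $\Gamma(b,b,b)=\kappa$. By (2) and $\delta L\to0$, the cumulant expansion reads
$$\log Ee^{i\theta^TS}=-\frac V2-\frac{i(\kappa+o(1))}{6\sqrt L}+O(L^{-1}),\qquad 0\le V\le\|Q\|+o(1).$$
Write $H=h\kappa^{4/3}\delta^{-1/3}$ and multiply (5) by $\sqrt L/\kappa$:
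$$\tfrac13e^{-\|Q\|/2}\le(1+o(1))\left(2h+\sqrt{2\|F\|h}\right).$$
The $o(1)$ term does not depend on the attack. Thus $h$ is bounded below by a positive constant depending on $F$ and $Q$. With (3), this proves the lower bound in (a).

*Step 2: construction of an attack.* Put $N=\lceil1/\delta\rceil$ and $A_0=e^{\delta F}$. Pass to rotating coordinates:
$$y_t'=U^{-t}C^+y_t,\qquad v_t'=U^{-t}C^+v_t,\qquad w_t'=U^{-t}w_{t-1}.$$
At time $t$ the attacker observes
$$y_t'-A_0y_{t-1}'=\xi_t+o_t-o_{t-1},\qquad \xi_t=w_t'+(I-A_0)v_t',\quad o_t=A_0v_t'.$$
Lemma 3, with $\gamma<1/3$, provides a causal copy $\xi^\circ$ of $\xi$. Draw $(w_t^\circ,v_t^\circ)$ from the conditional law of $(w_t',v_t')$ given $\xi_t=\xi_t^\circ$. Then $w^\circ$ has the law of $w'$. Up to time $N$, their partial sums differ in $L^2$ by
$$O(N^{\gamma/2}+\delta\sqrt N)=O(N^{\gamma/2}).$$
If $R=0$, simply take $w^\circ=w'$.

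Let $\mu_t$ and $\nu_t$ be the laws of $w_t'$ and $-w_t'$. They form a regular pair. Apply a nearly optimal causal coupling to $w^\circ$ to obtain $\eta_1^{N-1}$, and draw $\eta_N\sim\nu_N$ independently. The sums $Z_t=\sum_{j\le t}(w_j'-\eta_j)$ satisfy
$$d:=\max_{t\le N}\|Z_t\|_2\le d_N(\mu,\nu)+O(N^{\gamma/2}). \tag{6}$$
When $R=0$, the last term is $O(1)$.

Set $\tilde w_{t-1}=-U^t\eta_t$. These $N$ variables are i.i.d. with the law of $w_0$. They depend only on $w_0^{N-2}$, $v_0^{N-1}$ and private randomness. Repeating the procedure in each block of $N$ steps, with fresh randomness, therefore gives an i.i.d. sequence $\tilde w$.

The attacker simulates (1) with $\tilde w$ and independent copies of $x_0$ and $v$. It transmits the innovations of the simulated plant, whose state we again call $\tilde x$. This attack is causal and strictly stealthy.

*Step 3: its damage.* For $t\le N$, summation by parts gives
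$$\sum_{j=1}^tA^{t-j}(w_{j-1}+\tilde w_{j-1})=U^t\Big[Z_t-\sum_{j<t}A_0^{t-j-1}(I-A_0)Z_j\Big].$$
Since $N\|I-A_0\|=O(1)$, this has $L^2$ norm $O(d)$. The contributions of earlier blocks decay geometrically because $F$ is Hurwitz. Thus, with $c_F$ depending only on $F$,
$$\limsup_k\|x_k+\tilde x_k\|_2\le c_Fd,\qquad \sqrt G\le c_Fd+\sqrt{\operatorname{tr}P}. \tag{7}$$
By (2), Lemma 2 applies with $\Gamma_0=-2\Gamma$. If $\kappa=0$, Lemma 1 applies with $r=5$, because reflection preserves fourth moments. Equations (3), (6) and (7) now give the upper bounds. ∎

**Remark 1.** The exponent reflects a balance visible in Appendix B. The attacker holds back noise of variance about $D$. Skewness makes this reserve fluctuate, and regulating it costs about $\kappa^4/(\delta D^2)$. The sum of the two costs is smallest when $D$ has order $\kappa^{4/3}\delta^{-1/3}$.

We next consider the nonlinear version of the attacks $\tilde z_k=T\tilde z_{k-1}+Sz_k$ of Liu et al. (2020).

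**Proposition 1.** *Under Assumption 1, let $C=I$ and $R=0$. Let $W$ be the $W_2$ distance between the laws of $w_0$ and $-w_0$. Every strictly stealthy attack of the form*
$$\tilde z_k=f_k(\tilde z_0^{k-1},z_k,\omega_k), \tag{8}$$
*with independent private variables $\omega_k$, satisfies*
$$J_{\rm flip}-J\ge\frac{W^2}{e^{2\|F\|\delta}-1}.$$
*For $n=1$, a memoryless attack attains equality.*

**Proof.** Here $K=I$, $P=Q$, $z_0=x_0$, and $z_k=w_{k-1}$ for $k\ge1$. By (8), the conditional law of $\tilde z_k$ given $(z_0^{k-1},\tilde z_0^{k-1})$ depends only on $\tilde z_0^{k-1}$. Strict stealth forces it to be the law of $z_k$.

Hence the variables $z_k+\tilde z_k$ are martingale differences, with second moments at least $W^2$ for $k\ge1$. Insert
$$x_k+\check x_k=z_k+\sum_{j<k}A^{k-j}(z_j+\tilde z_j)$$
into (3), and use $|A^ju|\ge e^{-\|F\|\delta j}|u|$. For $n=1$, an optimal coupling of $z_k$ and $-\tilde z_k$ at each step gives equality. ∎

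For asymmetric noise $W>0$, so the class (8) loses an amount of order $\delta^{-1}$.

### 4.2 $\epsilon$-stealthy Attack

Now let the state and output be scalar, with $A=e^{-\delta}$, so that $\Sigma\sim Q/(2\delta)$. Suppose that $w_0$, $v_0$ and $x_0$ are sub-Gaussian. Let $\varrho\ge1$ be the smallest number such that
$$Ee^{\theta w_0}\le e^{\varrho Q\theta^2/2}\quad\text{for all real }\theta.$$
The product $\varrho Q$ is called the variance proxy of $w_0$. Gaussian noise has $\varrho=1$, whereas $Ew_0^3\ne0$ implies $\varrho>1$.

**Theorem 2.** *Under Assumption 1 and these conditions, for every $\beta>0$,*
$$\lim_{\delta\to0}\frac{J_{\beta\delta}}{\Sigma}=\Psi(\beta):=\max_{0\le\beta_1\le\beta}\left\{\left(\sqrt{\beta_1}+\sqrt{\beta_1+4}\right)^2+4\varrho(\beta-\beta_1)\right\}. \tag{9}$$

**Proof.** The upper bound is proved in Appendix D. Both directions use the filter identity
$$\tilde z_k=A(1-CK)\tilde z_{k-1}+\tilde y_k-A\tilde y_{k-1},\qquad 0\le1-CK\le\frac R{C^2Q+R}<1. \tag{10}$$

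Let $\mu$ be the law of $w_0$, $I$ its Cramér rate function, and $\mu_b$ its exponential tilt with mean $b$. Then $D(\mu_b\|\mu)=I(b)$. As $b\to0$, we have $I(b)\sim b^2/(2Q)$ and $W_2(\mu_b,\mu)\to0$. Legendre duality gives $\sup_{b\ne0}b^2/I(b)=2\varrho Q$, where $b$ ranges over the means of the tilts.

Fix $\beta_1,\beta_2\ge0$ with $\beta_1+\beta_2<\beta$. Define $\alpha\in(0,1]$ by $\beta_1=(1-\alpha)^2/\alpha$. Let $w^0$ and $x^0$ be the forged noise and state from Theorem 1. By (7), $\limsup_kE(x_k+x_k^0)^2=o(\Sigma)$. Put
$$g_{k+1}=e^{-\alpha\delta}g_k+w_k^0,\quad g_0=0,\qquad b_k=2(e^{-\alpha\delta}-A)g_k,\qquad b_k'=b_k\mathbf 1_{\{|b_k|\le\delta^{1/4}\}}.$$
Given $w_k^0$, draw $\tilde w_k$ from an optimal coupling of $\mu$ and $\mu_{b_k'}$. Use $\tilde w$ to simulate (1) as before. By the chain rule, convexity and data processing, the divergence rate is at most
$$\limsup_kEI(b_k')\le(\beta_1+o(1))\delta.$$

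The variables $\tilde w_k-w_k^0-b_k'$ are martingale differences of variance $o(1)$. Also $\|b_k-b_k'\|_2=O(\delta^{3/4})$, since $Eb_k^4=O(\delta^2)$. The process $2g-x^0$ obeys the state recursion with input $w_k^0+b_k$. Therefore
$$\limsup_kE(\tilde x_k-2g_k+x_k^0)^2=o(\Sigma).$$
By (10), $\check x_k-\tilde x_k=O(1)$ in $L^2$. The damage is thus $(4/\alpha+o(1))\Sigma$, and $4/\alpha=(\sqrt{\beta_1}+\sqrt{\beta_1+4})^2$.

Finally, fix a tilt mean $b\ne0$. During a fraction $p=\beta_2\delta/I(b)$ of each long period, draw $\tilde w_k$ independently from $\mu_b$ instead. For fixed $\delta$, the effect of switching transients vanishes as the period grows. The divergence rate bound increases by $\beta_2\delta$, and the damage increases by
$$(1+o(1))\frac{pb^2}{(1-A)^2}+o(\Sigma)=\left(\frac{2\beta_2b^2}{QI(b)}+o(1)\right)\Sigma.$$
Optimizing over $b$, $\beta_1$ and $\beta_2$ gives the lower bound. ∎

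**Remark 2.** The first term in (9) has derivative $4/(1-\alpha^2)$ with respect to $\beta_1$. Hence the maximizer is $\min(\beta,\beta^*)$, where
$$\beta^*=\frac{(1-\alpha^*)^2}{\alpha^*},\qquad \alpha^*=\sqrt{1-1/\varrho},$$
and $\beta^*=\infty$ if $\varrho=1$. Any budget beyond $\beta^*$ is spent on rare bursts, and the damage then strictly exceeds its Gaussian value.

## 5. Numerical Examples

The values below come from the formulas above. Take $A=e^{-\delta}$, $C=1$ and $R=0$. By Proposition 1, the best strictly stealthy attack in class (8) achieves the limiting fraction $1-W^2/(4Q)$ of $J_{\rm flip}$.

| Centered process noise | Best fraction in class (8) | Best fraction over all causal attacks |
|---|---|---|
| Gaussian | $1$ | $1$ |
| Exponential | $\pi^2/12\approx0.82$ | $1$ |
| Bernoulli$(p)$, $p<1/2$ | $1/(2-2p)$ | $1$ |

For Bernoulli noise, $\varrho Q=(1-2p)/(2\log((1-p)/p))$ (Buldygin and Moskvichova, 2013). With $p=0.1$, this gives $\varrho\approx2.02$ and $\beta^*\approx0.117$. Then $\Psi(1)\approx12.8$, compared with $10.5$ for Gaussian noise.

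The dynamics also matter. In the scalar case, $\kappa=|Ew_0^3|$ as $A\to1$, whereas $\kappa=0$ as $A\to-1$. If $U$ is a planar rotation by $\varphi$, then $\kappa=0$ unless $3\varphi\in2\pi\mathbb Z$.

## 6. Conclusion

Under Assumption 1, non-Gaussian noise gives no leading-order protection against a strictly stealthy attacker who knows the model. Resonant skewness reduces the damage by a fraction of exact order $\delta^{2/3}$. In the scalar setting of Theorem 2, non-Gaussianity leaves the limiting damage unchanged or increases it. We have not determined the sharp constant in Theorem 1(a), or whether the shortfall in (b) stays bounded when $R\ne0$. Rank-deficient output matrices and unknown noise laws are also left open.

## Appendix

### A. Proof of Lemma 1

*Step 1: a criterion.* We use the idea of posterior splitting (Aumann and Maschler, 1995; see also Rogers and Pitman, 1981). Suppose that positive probability densities $p_t(x;\eta_1^t)$ satisfy
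$$\int p_t(x;\eta_1^t)\,\nu_t(d\eta_t)=(p_{t-1}*\mu_t)(x). \tag{11}$$
Draw $\zeta\sim p_0$ privately and set $Z_t=\zeta+X_t$. Sample $\eta_t$ from
$$\frac{p_t(Z_t;\eta_1^{t-1},\eta)}{(p_{t-1}*\mu_t)(Z_t)}\,\nu_t(d\eta).$$
By induction, the conditional law of $(Z_t,\eta_t)$ given $\eta_1^{t-1}$ is $p_t(x;\eta_1^t)\,dx\,\nu_t(d\eta_t)$. So this is a causal coupling, and $p_t$ is the conditional density of $Z_t$ given $\eta_1^t$.

*Step 2: a solution of (11).* Put $\alpha=r-2$ and let $s$ be large. Constants in Steps 2 and 3 do not depend on $s$, $t$ or $\eta$.

Let $\phi$ be an even Schwartz probability density with $\phi(0)>0$ and $\hat\phi$ supported in the unit ball. Define
$$\pi(x)=(1-2^{-\alpha})\sum_{j\ge0}2^{-\alpha j}(2^js)^{-n}\phi\big(x/(2^js)\big).$$
Then $\hat\pi$ is supported in $|\theta|\le1/s$, and
$$\pi(x)\asymp s^\alpha(s+|x|)^{-n-\alpha},\qquad|\partial^j\hat\pi(\theta)|\lesssim|\theta|^{-j}. \tag{12}$$

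Let $c_t(\theta)$ be the Taylor polynomial of degree $r-1$ of $\sum_{i\le t}(\log\hat\mu_i-\log\hat\nu_i)$ at zero. By hypothesis, it has bounded coefficients and no terms of degree below three.

Choose $h\in(0,1/2]$ with $h^2\sup_t\|Q_t\|\le\underline q/8$. Take a smooth dyadic partition of unity $(\chi_\lambda)$ on $\mathbb R^n\setminus\{0\}$ with these properties:

- the centers $\lambda$ form the dyadic dilates of a finite symmetric set;
- $\chi_\lambda$ is supported in $B_\lambda=\{|\theta-\lambda|\le h|\lambda|\}$;
- $|\partial^j\chi_\lambda|\lesssim|\lambda|^{-j}$ and $\chi_{-\lambda}(-\theta)=\chi_\lambda(\theta)$.

Only centers with $|\lambda|\le2/s$ are needed. On $B_\lambda$ define
$$a_{\lambda,t}=\frac{\hat\mu_t(\theta)}{\hat\nu_t(\theta-\lambda)},\qquad b_{\lambda,t}=\frac{\chi_\lambda\hat\pi\,(\hat\mu_te^{c_{t-1}}-\hat\nu_te^{c_t})}{\hat\nu_t(\theta-\lambda)},$$
where omitted arguments are $\theta$. The denominators are close to one for large $s$. Set $q_{\lambda,0}=0$ and
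$$q_{\lambda,t}=e^{-i\lambda^T\eta_t}(a_{\lambda,t}q_{\lambda,t-1}+b_{\lambda,t}),\qquad \hat p_t=e^{i\theta^TY_t}\Big(\hat\pi e^{c_t}+\sum_\lambda q_{\lambda,t}\Big),$$
with $q_{\lambda,t}=0$ outside $B_\lambda$. Integration over $\eta_t$ cancels the denominators:
$$\int\hat p_t\,d\nu_t=e^{i\theta^TY_{t-1}}\Big(\hat\nu_t\hat\pi e^{c_t}+\hat\mu_t\sum_\lambda q_{\lambda,t-1}+\hat\pi(\hat\mu_te^{c_{t-1}}-\hat\nu_te^{c_t})\Big)=\hat\mu_t\hat p_{t-1}.$$
This is the Fourier transform of (11).

*Step 3: positivity.* On $B_\lambda$, the choice of $h$ gives
$$\operatorname{Re}\log a_{\lambda,t}\le-\underline q|\lambda|^2/16+O(|\lambda|^3),\qquad|\partial^j\log a_{\lambda,t}|\lesssim|\lambda|^{2-j}.$$
Hence the $j$th derivatives of any product of $k$ such factors are bounded by a constant times
$$|\lambda|^{-j}(1+k|\lambda|^2)^je^{-k\underline q|\lambda|^2/20}.$$
The definition of $c_t$ and (12) give $|\partial^jb_{\lambda,t}|\lesssim|\lambda|^{r-j}$. The factors $e^{-i\lambda^T\eta_t}$ have modulus one and do not depend on $\theta$. Unrolling the recursion and summing over $k$ therefore gives
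$$|\partial^jq_{\lambda,t}|\lesssim|\lambda|^{\alpha-j}$$
for every sequence $\eta$. Since $\alpha\le3$, the function $\chi_\lambda\hat\pi(e^{c_t}-1)$ obeys the same bounds.

By integration by parts, the inverse transforms of both functions are bounded by a constant times $|\lambda|^{n+\alpha}(1+|\lambda||x|)^{-n-\alpha-1}$. Summing over $\lambda$ yields
$$|p_t(x+Y_t)-\pi(x)|\lesssim(s+|x|)^{-n-\alpha}.$$
By (12), this is at most $\pi(x)/2$ for a sufficiently large fixed $s$.

The series converges uniformly and in $L^1$. Its terms have integral zero because $0\notin B_\lambda$, and its sum is real by symmetry. Thus $p_t$ is a positive continuous probability density satisfying (11).

*Step 4: conclusion.* We have $X_t-Y_t=(Z_t-Y_t)-\zeta$, and both terms have density at most $3\pi/2$. This proves the tail bound, and hence the claim for $r=5$. For $r=4$, use also $E|X_t-Y_t|^4\lesssim N^2$ for $t\le N$. Then
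$$E|X_t-Y_t|^2\lesssim\int_0^\infty\ell\min(1,\ell^{-2},N^2\ell^{-4})\,d\ell=O(\log N).\qquad∎$$

### B. Proof of Lemma 2

We first treat one scalar pair, using a Skorokhod embedding (Skorokhod, 1965) with feedback on its clock.

*Step 1: a scalar target.* For $\gamma\ne0$, put $\sigma=-\gamma/3$. Let $W$ be a standard Brownian motion and
$$\tau=\inf\{s:s+\sigma W_s=1\}.$$
This time is inverse Gaussian, with mean $1$, variance $\sigma^2$ and third central moment $3\sigma^4$. Thus $W_\tau=(1-\tau)/\sigma$ has mean $0$, variance $1$, third moment $\gamma$ and exponential tails. Call its law $\nu^\gamma$, and put $\nu^0=\mathcal N(0,1)$. We claim that, with an absolute constant $c$,
$$d_N(\nu^0,\nu^\gamma)^2\le cD+O(1),\qquad D=(\sigma^4N)^{1/3}. \tag{13}$$

Using private Brownian bridges and a private initial segment, extend the Gaussian walk to a Brownian motion $B$ on $[-D,\infty)$ with $B_t-B_0=X_t$. At time $t$, the path is known up to $t$.

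Start from $\Theta_0=-D$. Given $\Theta_t$ and a control $u_t<1$, apply the stopping rule above to
$$W_s=\frac{B_{\Theta_t+(1-u_t)s}-B_{\Theta_t}}{\sqrt{1-u_t}}.$$
Set $\eta_{t+1}=W_\tau$ and $\Theta_{t+1}=\Theta_t+(1-u_t)\tau$. By the strong Markov property, $\eta$ is i.i.d. with law $\nu^\gamma$. Causality is enforced in Step 3.

*Step 2: controlling the lag.* Put $\ell_t=(t-\Theta_t)/D-1$ and $g_t=(1-\ell_t^2)^{-1}$. Then $\ell_0=0$ and
$$\ell_{t+1}-\ell_t=\frac{u_t+(1-u_t)\sigma\eta_{t+1}}D.$$
Let $T$ be the first time that $1-\ell_t^2<D^{-1/2}$ or $|\eta_t|>D^{1/4}$. Choose
$$u_t=-64\sigma^2\ell_tg_t/D\quad(t<T),\qquad u_t=0\quad(t\ge T).$$
Thus $u_t=O(D^{-1/2})$.

If $t<T$ and $|\eta_{t+1}|\le D^{1/4}$, the step of $\ell$ is $O(D^{-3/4})$. So $g$ changes by a factor $1+o(1)$ along that step. The function $V=g^{14}$ has $V'=28\ell g^{15}$ and $V''\le868g^{16}$. For large $N$ and $t<T$, Taylor's formula and the exponential tail of $\eta$ give
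$$
\begin{aligned}
E\big[V(\ell_{t+1})\mathbf 1_{\{|\eta_{t+1}|\le D^{1/4}\}}\,\big|\,\eta_1^t\big]-V(\ell_t)
&\le\frac{\sigma^2}{D^2}g_t^{16}(435-1792\ell_t^2)\\
&\le\frac{\sigma^2}{D^2}(c_0-g_t^{16}).
\end{aligned}
$$
Here $c_0$ is absolute, as one sees by separating the cases $\ell_t^2\ge1/4$ and $\ell_t^2<1/4$.

If the process stops with $|\eta_T|\le D^{1/4}$, then $V(\ell_T)\ge D^7$. Summing over $t<T\wedge N$ therefore gives
$$D^7\Pr(T\le N,\ |\eta_T|\le D^{1/4})+\frac{\sigma^2}{D^2}E\sum_{t<T\wedge N}g_t^{16}\le1+\frac{c_0N\sigma^2}{D^2}.$$
Consequently,
$$\Pr(T\le N)=O(N^{-2}),\qquad\sum_{t<N}Eu_t^2\le64^2(\sigma^2+c_0D). \tag{14}$$

*Step 3: error and causality.* By construction,
$$X_t-Y_t=(B_t-B_{\Theta_t})-(B_0-B_{-D})+\sum_{j<t}\big(\sqrt{1-u_j}-1\big)\eta_{j+1}.$$
By the Itô isometry, the first term has second moment $E|t-\Theta_t|$. This is at most $2D+O(1)$, by (14) and the crude bound $\|t-\Theta_t\|_2=O(N)$. The other two terms have second moments $D$ and at most $\sum_jEu_j^2$. This gives the error bound in (13).

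Let $S$ be the first integer $t$ with $\Theta_t>t$. It is a stopping time for $B$. Replace the increments of $B$ after $S$ by those of a private Brownian motion, and run the procedure on the resulting path. The output is still i.i.d. with law $\nu^\gamma$, and it is now causal.

Since $S\ge T$, the output up to time $N$ changes only with probability $O(N^{-2})$. Fourth moments of the partial sums are $O(N^2)$, so the change has second moment $O(1)$. This proves (13).

*Step 4: general pairs.* Fix vectors $f_j$ such that the $f_j^{\otimes3}$ form a basis of the symmetric 3-tensors and $2\sum_jf_jf_j^T\le\underline qI$. Write
$$\Gamma_0=\sum_j\gamma_jf_j^{\otimes3},\qquad M_3(\mu_t)=\sum_j\gamma_{j,t}f_j^{\otimes3}.$$
Then $|\gamma_j|\lesssim|\Gamma_0|$, and the $\gamma_{j,t}$ are bounded.

Let $\mu_t'$ be the law of $g_0+\sum_jf_j(g_j+h_j)$, where the summands are independent and:

- $g_j\sim\mathcal N(0,1)$ for $j\ge1$;
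- $h_j$ is a centered two-point variable with variance one and third moment $\gamma_{j,t}$;
- $g_0\sim\mathcal N(0,Q_t-2\sum_jf_jf_j^T)$.

Define $\nu_t'$ in the same way, but with $g_j\sim\nu^{\gamma_j}$ for $j\ge1$.

Lemma 1 with $r=4$ applies to $(\mu,\mu')$ and to $(\nu',\nu)$. To pass from $\mu'$ to $\nu'$, sample the summands conditionally on their sum, and apply (13) independently to each sequence $g_j$, $j\ge1$. Hence
$$d_N(\mu,\nu)\le\sum_j|f_j|\,d_N(\nu^0,\nu^{\gamma_j})+O(\sqrt{\log N}),$$
which proves the lemma. ∎

### C. Proof of Lemma 3

We may assume that $N$ is large. Put $s=N^{\gamma/2}$, and draw $\zeta$ privately with density $\pi_0\propto(1+|x|^2/s^2)^{-(n+3)/2}$. Let $\mu_t$ be the law of $\xi_t$, let $\pi$ be the density of $\zeta-o_0$, and put $\bar\pi_t=\pi*\mu_t$.

We have $\pi_0(x+h)\lesssim(1+|h|)^{n+3}\pi_0(x)$. By the moment bounds, $\pi$ and $\bar\pi_t$ are therefore comparable to $\pi_0$, with $j$th derivatives $O(s^{-j}\pi_0)$. For fixed $t$, define
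$$\ell_\eta(x)=\frac{\pi(x-\eta)}{\bar\pi_t(x)},\qquad\mathcal Tf(x)=E[\ell_{\xi_t}(x)f(x+o_t)].$$
Then $\int\ell_\eta\,\mu_t(d\eta)=1$ and $\mathcal T1=1$. Uniformly in $\eta$,
$$|\partial^j(I-\mathcal T)^k\ell_\eta|\lesssim s^{-j-k}\ell_\eta. \tag{15}$$
For $k=0$ this follows from the quotient rule. For the induction step, differentiate
$$(I-\mathcal T)f(x)=-E\Big[\ell_{\xi_t}(x)\int_0^1o_t^T\nabla f(x+uo_t)\,du\Big],$$
and use $\ell_\xi(x)\lesssim(1+|\xi|)^{n+3}$ and $\ell_\eta(x+h)\lesssim(1+|h|)^{2n+6}\ell_\eta(x)$.

Choose an integer $M\ge8/\gamma$ and set $\ell_\eta'=\sum_{k<M}(I-\mathcal T)^k\ell_\eta$. By (15),
$$\ell_\eta'>0,\qquad\int\ell_\eta'\,\mu_t(d\eta)=1,\qquad\mathcal T\ell_\eta'=(1+O(N^{-4}))\ell_\eta.$$

Put $r_t=\zeta-o_0+X_t-Y_t$. The quantity $r_{t-1}+\xi_t+o_t$ is known at time $t$. Draw $\eta_t$ from
$$\ell_\eta'(r_{t-1}+\xi_t+o_t)\,\mu_t(d\eta).$$
If $r_{t-1}\sim\pi$, then $(r_{t-1}+\xi_t,\eta_t)$ has density
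$$\bar\pi_t(x)\,\mathcal T\ell_\eta'(x)=(1+O(N^{-4}))\,\pi(x-\eta)$$
with respect to $dx\,\mu_t(d\eta)$. The process $(r_t,\eta_1^t)$ is Markov, and $r_0\sim\pi$. By induction, its law is within $O(tN^{-4})$ of $\pi\otimes\mu_1\otimes\dots\otimes\mu_t$ in total variation.

We remove this small error by successive maximal couplings, as in Marton (1986). Given $\eta_1^t$, draw $\eta_t'$ from a maximal coupling of $\operatorname{Law}(\eta_t|\eta_1^{t-1})$ and $\mu_t$. The $\eta_t'$ are independent with laws $\mu_t$, and $\Pr(\eta_t'\ne\eta_t)=O(N^{-3})$.

Let $Y_t'=\sum_{j\le t}\eta_j'$. Outside an event of probability $O(N^{-2})$, $X_t-Y_t'$ equals a difference of two variables with law $\pi$. That difference has second moment $O(s^2)$. The exceptional event contributes $O(1)$, because $E|X_t-Y_t'|^4=O(N^2)$. Thus $\eta'$ has the required properties. ∎

### D. Upper bound in Theorem 2

*Step 1: subsampling.* Fix $L\ge2$ and $0\le i<L$. Put $k_j=i+jL$, $a=A^L$ and $\bar y=\tilde y/C$. Then
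$$\bar y_{k_j}=a\bar y_{k_{j-1}}+\xi_j+A^{L-1}\xi_j',$$
where
$$\xi_j=\bar y_{k_j}-A^{L-1}\bar y_{k_{j-1}+1},\qquad \xi_j'=\bar y_{k_{j-1}+1}-A\bar y_{k_{j-1}}.$$
Without an attack, each of the sequences $\xi$ and $\xi'$ is i.i.d.

Let $q=LQ+2s_v^2$, where $s_v^2$ is the variance proxy of $v_0/C$. The nominal law of $\xi_j$ has variance at most $q$ and variance proxy at most $\varrho q$. Put $\Sigma_L=q/(1-a^2)\ge\Sigma$.

In this proof, norms include a time average: $\|X\|_p^p=T^{-1}\sum_{j=1}^TE|X_j|^p$. We first let $T\to\infty$ and then $\delta\to0$, with estimates uniform over attacks. The filter $(HX)_j=\sum_{l=1}^ja^{j-l}X_l$ has norm at most $(1-a)^{-1}$ for every $p$. On martingale differences, its $L^2$ norm is at most $(1-a^2)^{-1/2}$.

*Step 2: the divergence budget.* Let $b_j=E[\xi_j|\xi_1^{j-1}]$ and $\nu_j=\xi_j-b_j$. Let $D_j$ be the divergence of the conditional law of $\xi_j$ from its nominal law. By data processing and the chain rule,
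$$\|D\|_1\le(\beta+o(1))(1-a).$$
Apply the variational inequality $E_{\tilde\mu}f\le D(\tilde\mu\|\mu)+\log E_\mu e^f$ conditionally. Linear functions $f$ give
$$b_j^2\le2\varrho qD_j,\qquad b_j^2\le(2+o(1))qD_j\quad\text{if }|b_j|\le\delta^{1/8}. \tag{16}$$
Put $\Lambda=\log(1/\delta)$. The choices $f(u)=\sqrt\delta\,u^2$ and $f(u)=cu^2\mathbf 1_{\{|u|>\Lambda\}}$, with a small fixed $c$, give
$$\|\xi\|_2^2\le q+o(1),\qquad\|\xi\mathbf 1_{\{|\xi|>\Lambda\}}\|_2=o(1). \tag{17}$$

The same argument for $\xi'$ gives $\|\xi'\|_2=O(1)$ and $\|H\xi'\|_2^2\lesssim\Sigma/L$ for small $\delta$, with a constant independent of $L$. These bounds hold for every $i$. So (10) shows that $\bar y-\check x=\tilde z/C$ has average mean square $O(1)$. The initial term $a^j\bar y_{k_0}$ is negligible, since finite divergence from a sub-Gaussian law implies a finite second moment.

It remains to bound $\|x-H\xi\|_2$, where $x$ now denotes the sequence $(x_{k_j})$.

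*Step 3: separating the bursts.* The interval $[\delta^{1/4},\delta^{1/8}]$ contains a diverging number of disjoint intervals $(h,\Lambda h]$. Since $\|b\|_2^2=O(\delta)$, one of them satisfies
$$\|b\mathbf 1_{\{h<|b|\le\Lambda h\}}\|_2^2=o(\delta).$$
This part of $b$ contributes $o(\delta^{-1/2})$ after filtering.

Put $b^{(1)}=b\mathbf 1_{\{|b|\le h\}}$ and $b^{(2)}=b\mathbf 1_{\{|b|>\Lambda h\}}$. Define $\beta_1$ and $\beta_2$ by
$$\|b^{(1)}\|_2^2=2q(1-a)\beta_1,\qquad\|b^{(2)}\|_2^2=2\varrho q(1-a)\beta_2.$$
By (16), $\beta_1+\beta_2\le\beta+o(1)$. Moreover,
$$\|Hb^{(2)}\|_2^2\le4\varrho\beta_2\Sigma_L,\qquad\|Hb^{(2)}\|_1=O\Big(\frac1{\Lambda h}\Big),\qquad\|Hb^{(2)}\|_{4/3}=O(\delta^{-3/8}), \tag{18}$$
where the last bound follows by interpolation.

The inner products of $Hb^{(2)}$ with $Hb^{(1)}$, $x$ and $H\nu$ are all $o(1/\delta)$. For the first two, use Hölder's inequality with $\|Hb^{(1)}\|_\infty=O(h/\delta)$ and $\|x\|_4=O(\delta^{-1/2})$. For the third, (17) splits $\nu$ into two martingale difference sequences, one bounded by $2\Lambda$ and one of $L^2$ norm $o(1)$. After filtering, the first has $L^4$ norm $O(\Lambda\delta^{-1/2})$ and the second has $L^2$ norm $o(\delta^{-1/2})$.

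With $X=H(b^{(1)}+\nu)$, it follows that
$$\|x-H\xi\|_2^2\le\|x-X\|_2^2+(4\varrho\beta_2+o(1))\Sigma_L. \tag{19}$$

*Step 4: causality.* Let $m_j=E[x_{k_j}|\xi_1^j]$, and write $\|m\|_2^2=t^2\Sigma_L$, where $0\le t\le1+o(1)$. By causality, $M_j=m_j-am_{j-1}$ is a martingale difference sequence. Hence $\|M\|_2^2=t^2q+o(1)$.

The process $f=X-m$ satisfies $f_j=af_{j-1}+b_j^{(1)}+\nu_j-M_j$. By (17),
$$\|f\|_2^2\le\big(a\|f\|_2+\|b^{(1)}\|_2\big)^2+(1+t)^2q+o(1).$$
Solving this quadratic inequality gives
$$\|f\|_2/\sqrt{\Sigma_L}\le\sqrt{\beta_1}+\sqrt{\beta_1+(1+t)^2}+o(1).$$
Since $x-m$ is orthogonal to $f$,
$$\frac{\|x-X\|_2^2}{\Sigma_L}\le1-t^2+\Big(\sqrt{\beta_1}+\sqrt{\beta_1+(1+t)^2}\Big)^2+o(1).$$
The right side increases with $t$, so we may set $t=1$. With (19), this yields
$$\|x-H\xi\|_2^2\le(\Psi(\beta)+o(1))\Sigma_L.$$

Finally, $\Sigma_L/\Sigma\to1+2s_v^2/(LQ)$. Averaging over $i$ gives $\limsup_{\delta\to0}J_{\beta\delta}/\Sigma\le\Psi(\beta)+O(L^{-1/2})$. Let $L\to\infty$. ∎
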